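# Covering Numbers for Smooth MLPs under Weight Decay

Claude

*Autonomous unpublished manuscript*

We study multilayer perceptrons of fixed depth and unrestricted width on the Euclidean unit ball of $\mathbb R^d$, with a fixed bound on the Frobenius norm of every weight matrix. The activation may be any non-affine function whose derivatives of all positive orders are bounded, such as tanh, softplus or GELU. We determine the fat-shattering dimension at scale $\epsilon$ up to a factor $\epsilon^{o(1)}$, uniformly in $d$. It is the value of an explicit optimization problem over trees, which also governs the worst-case covering numbers on samples.

The result has three consequences. First, for every $\delta>0$ the log covering number on $m$ points is at most $\mathrm{poly}(d)\,\epsilon^{-\delta}\log 2m$. The analogous bound fails for every $\delta<1$ for convex combinations of the same units, and for ReLU networks. Secondly, depth does not affect the exponents for $\epsilon\ge d^{-2}$, while at sufficiently fine polynomial scales every layer does. Finally, we obtain the distribution-free minimax risk of regression with bounded responses up to $m^{o(1)}$, for all $m$ and $d$.

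## 1 Introduction

Smola, Elisseeff, Schölkopf and Williamson [2000] bound the entropy numbers of convex combinations and of their concatenations. For networks of very smooth kernels they conclude that extra layers leave the growth rate of the covering numbers unchanged. In an appendix they observe that an $\ell_2$ constraint on the output weights gives an unbounded class if the number of nodes is unrestricted. They ask why weight decay works nonetheless, and suggest that practical networks have few nodes or well separated ones.

We take up both the question of weight decay and that of depth, for perceptrons in which all layers are penalized. For smooth activations, neither restriction on the nodes turns out to be needed. At fine scales in high dimension, weight decay even gives a far smaller class than a convexity constraint. The reason is that many nodes sharing one weight budget must have small incoming weights, and a smooth node with small weights is almost linear.

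We first recall what is known. Width-independent bounds go back to Bartlett [1998] for $\ell_1$ constraints. For Frobenius constraints they were proved by Neyshabur et al. [2015] and Golowich et al. [2018] for homogeneous activations. Lipschitz activations are treated by Vardi et al. [2022] for one hidden layer, and in the recent preprint [SCB, 2026] for deep networks. These bounds are dimension-free, so the linear case prevents them from improving on the order $\epsilon^{-2}$. Vardi et al. [2022, Sec. 3.2] prove a dimension-dependent lower bound for ReLU networks and leave open whether a bounded dimension permits better upper bounds.

In fixed dimension, Siegel and Xu [2024] find the entropy of convex hulls of ReLU units, and Nakhleh and Nowak [2026] bound that of deep variation classes. Zhang and Wang [2022] use homogeneity to interpret weight decay in parallel ReLU networks as a sparsity penalty. Wang et al. [2026] compress a fixed analytic network to width $O(\log^d(1/\epsilon))$, a bound exponential in $d$. We know of no earlier result that gives the joint dependence on $d$ and $\epsilon$ for the class considered here.

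Section 2 lists the external results we use. Section 3 states the main theorem and evaluates it, and Section 4 applies it to regression. The appendices contain the comparison with convex combinations and all proofs.

## 2 Tools from Functional Analysis and Algebraic Geometry

Throughout, $\mathcal X$ is the Euclidean unit ball of $\mathbb R^d$, $[n]=\{1,\dots,n\}$, and $0<\epsilon\le1$.

**Definition 1 (Covering numbers and shattering).** For a class $F$ of functions on $\mathcal X$, let $\mathcal N(\epsilon,F,m)$ be the supremum, over $x_1,\dots,x_m\in\mathcal X$, of the least number of $\ell_\infty^m$ balls of radius $\epsilon$ that cover $\{(f(x_s))_{s\le m}:f\in F\}$. The centres are arbitrary.

The fat-shattering dimension $\mathrm{fat}_\epsilon(F)$ is the largest $N$ for which there are points $x_s$ and levels $\theta_s$, $s\le N$, such that for every $y\in\{\pm1\}^N$ some $f\in F$ has $y_s(f(x_s)-\theta_s)\ge\epsilon$ for all $s$.

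The first tool bounds the capacity of a ball in feature space [Carl, 1985; Pajor and Tomczak-Jaegermann, 1986].

**Proposition 2 (Maurey–Carl, dual Sudakov).** Let $\Phi_1,\dots,\Phi_m$ lie in the unit ball of a Hilbert space. Then $\{(\langle w,\Phi_s\rangle)_{s\le m}:\|w\|\le\rho\}$ has an $\epsilon$-cover in $\ell_\infty^m$ of log-cardinality at most $c\,\rho^2\epsilon^{-2}\log 2m$, where $c$ is absolute.

The second counts parameters and needs no bound on their size.

**Proposition 3 (Warren).** Let $p:\mathbb R^P\to\mathbb R^m$ be a polynomial map of degree at most $q$, where $q\ge1$. Then $p(\mathbb R^P)\cap[-\rho,\rho]^m$ has an $\epsilon$-cover in $\ell_\infty^m$ of log-cardinality at most $P\log\big(8eqm(2\rho/\epsilon+1)\big)$.

Indeed, $n$ polynomials of degree at most $q$ in $P$ variables have at most $(8eqn)^P$ sign vectors in $\{-1,0,1\}^n$ [Warren, 1968; Alon, 1995]. One applies this to the polynomials $p_s-i\epsilon$ with integers $|i|\le\rho/\epsilon$.

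**Proposition 4 (Kolmogorov and Tikhomirov [1959]).** Let $R\ge1$. The functions on $[-1,1]$ whose derivatives of orders $0,\dots,R$ are bounded by $1$ have a uniform $\epsilon$-cover of log-cardinality at most $C_R\,\epsilon^{-1/R}$.

## 3 Multilayer Networks with Weight Decay

### 3.1 The Hypothesis Class

We assume throughout that $\sigma\in C^\infty(\mathbb R)$ is not affine and that

$$M_r:=\sup|\sigma^{(r)}|<\infty\qquad\text{for every }r\ge1. \tag{1}$$

Analyticity is not required. A network with $L$ hidden layers computes

$$h_0=x,\qquad h_l=\sigma(W_lh_{l-1}+b_l),\qquad f(x)=\langle a,h_L\rangle+b .$$

Fix $B>0$. The class $F_L$ consists of all such functions, with arbitrary finite widths and arbitrary hidden biases, subject to

$$\|W_l\|_F\le B\quad(1\le l\le L),\qquad \|a\|_2\le B,\qquad |f(0)|\le B .$$

The last condition only controls the additive constant.

### 3.2 Marked Trees

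In a finite rooted tree, let $r_v$ be the number of children of the vertex $v$. We call $v$ a leaf if $r_v=0$ and internal otherwise. An *$L$-tree* has all its leaves at distance $L$ from the root. A *marked* tree has one distinguished edge $e$.

**Definition 5 (Costs and tree capacity).** For a leaf $k$ of a marked tree, let $\pi(k)$ be the set of internal vertices on the path from $k$ to the nearer endpoint of $e$, including that endpoint if it is internal. The *cost* of $k$ is

$$c_k=1+\sum_{v\in\pi(k)}r_v .$$

For $L\ge1$ put

$$K_L(d,\epsilon)=\sup\Big\{\prod_k d_k\;:\;1\le d_k\le d,\quad \prod_k d_k^{\,c_k}\le\epsilon^{-2}\Big\}, \tag{2}$$

where the supremum runs over all marked $L$-trees and all real numbers $d_k$ attached to their leaves.

Each leaf stands for a block of $d_k$ input coordinates, and each internal vertex for a bank of multiplication gates. The marked edge stores a table with $\prod_kd_k$ entries. A vertex needs one gate for every combination of the indices routed through it. If it has $n$ gates, the weight budget scales each of their $r_v$ inputs by $n^{-1/2}$. The constraint in (2) says that the surviving signal has size at least $\epsilon$.

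The function $K_L$ is nonincreasing in $\epsilon$, and for $\lambda\ge1$

$$1\le K_L(d,\epsilon)\le K_{L+1}(d,\epsilon)\le\epsilon^{-2},\qquad K_L(d,\epsilon/\lambda)\le\lambda^2K_L(d,\epsilon). \tag{3}$$

Taking logarithms in (2) gives $K_L(d,d^{-t})=d^{\kappa_L(t)}$, where

$$\kappa_L(t)=\sup\Big\{\sum_k\nu_k\;:\;0\le\nu_k\le1,\quad\sum_kc_k\nu_k\le2t\Big\}$$

does not depend on $d$.

### 3.3 Bounds on Covering Numbers

**Theorem 6 (Capacity of MLPs under weight decay).** Let $\sigma$ be non-affine and satisfy (1), and let $L\ge1$, $B>0$, $\eta>0$. There is a constant $C=C(\sigma,L,B,\eta)\ge1$ such that the following hold for all $d,m\ge1$ and $0<\epsilon\le1$.

(i) $\log\mathcal N(\epsilon,F_L,m)\le C\,\epsilon^{-\eta}K_L(d,\epsilon)\log 2m$.

(ii) There are $\lfloor C^{-1}\epsilon^{\eta}K_L(d,\epsilon)\rfloor$ points of $\mathcal X$ on which $F_L$ realizes every assignment of the values $\pm\epsilon$.

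In (i), the constant can be taken polynomial in $1+B$, with degree depending on $\sigma$, $L$ and $\eta$.

If $N$ points are $\epsilon$-shattered, then $2^N\le\mathcal N(\epsilon/2,F_L,N)$. With (3), part (i) therefore also gives $\mathrm{fat}_\epsilon(F_L)\le C\epsilon^{-\eta}K_L(d,\epsilon)$ for every $\eta>0$ and a suitable $C$. In particular, for each fixed $t>0$,

$$\mathrm{fat}_{d^{-t}}(F_L)=d^{\,\kappa_L(t)+o(1)}\qquad(d\to\infty).$$

The same formula holds for $\log\mathcal N(d^{-t},F_L,m)$ whenever $d^{\kappa_L(t)}\le m\le d^{O(1)}$. The exponent is the same for all the activations considered.

For the upper bound, we encode the few nodes with large weights separately and expand the others into a sum over trees. Each term splits into pieces that lie both in a small feature space ball and in a low-dimensional algebraic family. The better of Propositions 2 and 3 then matches the construction just described.

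Several ingredients have precedents. Expansions of smooth networks in tensor feature spaces appear in Zhang et al. [2016] and Vardi et al. [2022], and tree tensor formats for networks in Cohen et al. [2016]. The sampling step is Maurey's [Pisier, 1981]. Removing superfluous index ranges is familiar for tensor networks [Landsberg et al., 2012]. The multiplication gate is that of Lin et al. [2017].

### 3.4 Explicit Rates

**Proposition 7 (Evaluation of the tree capacity).** Let $L\ge1$.

(a) We have $K_L(d,\epsilon)\le\min\{\epsilon^{-2},(d/\epsilon)^{2/3}\}$, with equality if $\epsilon\ge d^{-2}$.

(b) For $t\ge\frac12$,
$$\kappa_1(t)=\max_{r\in\mathbb N}\min\Big\{r,\frac{r+2t}{r+1}\Big\}.$$
For $2<t\le\frac52$, we have $\kappa_1(t)=2$ and $\kappa_2(t)\ge2+\frac{t-2}3$.

(c) For every $h>0$,
$$K_L(d,\epsilon)\le d^{A_L(h)}\epsilon^{-2/h},\qquad A_L(h):=\frac1h\sum_{l=1}^{L+1}\Big(\frac hl\Big)^l\le\frac{e^h}h .$$

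(d) For fixed $L$ and $t\to\infty$,
$$\kappa_L(t)=\Big(\frac{2t}L\Big)^{\frac L{L+1}}+O\Big(t^{\frac{L-1}{L+1}}\Big).$$

By (a) and (b), the scale at which depth first affects the exponent is exactly $\epsilon=d^{-2}$. By (d), $\kappa_{L+1}(t)/\kappa_L(t)\to\infty$ for every $L$. Taking $h=4/\delta$ in (c) and $\eta=\delta/2$ in Theorem 6 gives the following.

**Corollary 8 (Arbitrarily small entropy exponents).** For every $\delta>0$ there are $A=A(\delta)$ and $C=C(\sigma,L,B,\delta)$ such that, for all $d$, $m$ and $\epsilon$,

$$\log\mathcal N(\epsilon,F_L,m)\le C\,d^{A}\epsilon^{-\delta}\log 2m. \tag{4}$$

## 4 Application to Regression

Every $f\in F_L$ is bounded by $Y_0/2$, where $Y_0=2B+2B(M_1B)^L$. Consider all distributions of $(X,Y)$ on $\mathcal X\times[-Y_0,Y_0]$ whose regression function $f$ lies in $F_L$. Let

$$\mathcal R_m=\inf_{\hat f}\,\sup\ \mathbb E\big(\hat f(X)-f(X)\big)^2$$

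be the minimax risk over these distributions, given $m$ independent examples. By (3), the equation $K_L(d,\epsilon)=m\epsilon^2$ has a unique solution $\epsilon_m$, and $m^{-1/2}\le\epsilon_m\le m^{-1/4}$.

**Corollary 9 (Minimax risk).** For every $\eta>0$ there is $C=C(\sigma,L,B,\eta)$ such that, for all $d$ and $m$,

$$C^{-1}m^{-\eta}\epsilon_m^2\le\mathcal R_m\le C\,m^{\eta}\epsilon_m^2 .$$

Proposition 7 makes this explicit. For fixed $\sigma$, $L$ and $B$, and up to a factor $m^{o(1)}$:

| Sample size | Minimax risk |
|---|---|
| $m\le d^2$ | $m^{-1/2}$ |
| $d^2\le m\le d^6$ | $d^{1/2}m^{-3/4}$ |
| $m=d^s$ with $s$ fixed | $d^{\kappa_L(t)}/m$, where $2t+\kappa_L(t)=s$ |

In the last line, $\kappa_L(t)\sim(s/L)^{L/(L+1)}$ as $s\to\infty$. Moreover, for every $\delta>0$ we have $\mathcal R_m\le\mathrm{poly}(d)\,m^{-1+\delta}$, with a polynomial depending on $\sigma$, $L$, $B$ and $\delta$.

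## 5 Discussion

For smooth activations, weight decay on all layers allows almost the parametric rate at unrestricted width, with only polynomial dependence on the dimension. The dimension-free rate $m^{-1/2}$ is correct only up to about $d^2$ examples. Up to about $d^6$ examples a deep network has the same rate as a shallow one, in the spirit of the conclusion of Smola et al. [2000] for kernel networks. Beyond that point depth can matter, and at large enough polynomial sample sizes each layer does.

The bounds match for fixed $B$ and $L$, and their constants deteriorate quickly as $\eta\to0$. We have not determined the sharp dependence on $B$ or $L$. For fixed $d$, the theorem says only that the entropy grows more slowly than every power of $1/\epsilon$. The results concern worst-case inputs, and we make no claim about the cost of training.

## 6 Appendix: A Remark on Convex Combinations

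Both the form of the penalty and the smoothness matter in Corollary 8. To show this we introduce a gate that is also used in the proofs.

Since $\sigma'$ is bounded and not constant, $\sigma$ is not a polynomial. Hence for each $r\ge1$ there are $\beta_r\in\mathbb R$ and $\tau_r>0$ with $|\sigma^{(r)}|\ge\tau_r$ on $[\beta_r-\tau_r,\beta_r+\tau_r]$. Taking the sign of $\sigma^{(r)}(\beta_r)$ in front, set

$$
\begin{aligned}
\Gamma_r(t_1,\dots,t_r)&=\pm\sum_{\omega\in\{\pm1\}^r}\omega_1\cdots\omega_r\,\sigma\Big(\beta_r+\sum_i\omega_it_i\Big)\\
&=\pm\int_{-t_1}^{t_1}\!\!\cdots\!\int_{-t_r}^{t_r}\sigma^{(r)}\Big(\beta_r+\sum_it_i'\Big)\,dt' .
\end{aligned}
$$

This gate uses $2^r$ units. It is odd in each argument, and so vanishes if any argument does. For $t_i\ge0$ with $\sum_it_i\le\tau_r$,

$$\tau_r\prod_it_i\le\Gamma_r(t_1,\dots,t_r)\le2^rM_r\prod_it_i. \tag{5}$$

Let $d=rn$, with unit coordinate vectors $e_{k,j}$ for $k\in[r]$, $j\in[n]$. Consider the $n^r$ points $x_{\mathbf i}=r^{-1/2}\sum_ke_{k,i_k}$. For signs $y_{\mathbf j}$ and a small $\tau>0$ independent of $n$, the function

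$$(2n)^{-r}\sum_{\mathbf j\in[n]^r}y_{\mathbf j}\,\Gamma_r(\tau x_{1,j_1},\dots,\tau x_{r,j_r})$$

is an absolutely convex combination of units with incoming weights of norm at most $1$. Its value at $x_{\mathbf i}$ is $c\,n^{-r}y_{\mathbf i}$, with $c>0$ independent of $n$. A bound of the form (4) for such combinations would force $r\le A+\delta r$ for every $r$, and hence $\delta\ge1$.

For $\sigma(t)=t_+$, the unit $\big(\sum_kx_{k,j_k}-(r-1)r^{-1/2}\big)_+$ is nonzero at $x_{\mathbf i}$ only if $\mathbf i=\mathbf j$. Scale its incoming weights, bias and output weight by a small constant times $n^{-r/2}$. The $n^r$ units then satisfy the Frobenius constraints and shatter the same points at scale $c\,n^{-r}$. Thus (4) also fails for ReLU networks when $\delta<1$.

## 7 Appendix: Proofs

In a marked tree, $v_0$ denotes the endpoint of $e$ farther from the root. Its successive ancestors are $v_1,\dots,v_s$, the last being the root.

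**Proof of (3).** The outer bounds follow by taking all $d_k=1$, and from $c_k\ge1$. Adding a new root above the old one changes no cost, so $K_L\le K_{L+1}$.

For the last inequality, take $(d_k)$ feasible for $\epsilon/\lambda$ with product $N$. If $N\le\lambda^2$ there is nothing to show. Otherwise decrease the $d_k$ within $[1,d]$ until their product is $N/\lambda^2$. This divides $\prod_kd_k^{c_k}$ by at least $\lambda^2$, so the new numbers are feasible for $\epsilon$. ∎

We need two lemmas on trees. Their leaves need not be at equal depth.

**Lemma 10 (Few cheap leaves).** A marked tree has at most $2^h$ leaves of cost at most $h$.

**Proof.** Start at a random endpoint of $e$ and walk away from $e$, choosing uniformly at each step, for as long as possible. An internal vertex $v$ offers at most $r_v$ choices. The walk therefore ends at the leaf $k$ with probability at least $\frac12\prod_{v\in\pi(k)}r_v^{-1}\ge2^{-c_k}$. These probabilities sum to at most $1$. ∎

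Let $T$ be a rooted tree with edge set $E\neq\emptyset$ and a positive integer $n_v$ at each vertex. For each leaf $k$, fix a map $\phi_k$ from the sample to $\mathbb R^{n_k}$. Let $G(T,n)$ be the set of functions

$$g(x)=\sum_{(j_v)\in\prod_v[n_v]}\ \prod_{\{u,v\}\in E}H^{uv}(j_u,j_v)\prod_{k\text{ leaf}}\phi_k(x)_{j_k}, \tag{6}$$

where the $H^{uv}$ are arbitrary real matrices.

**Lemma 11 (Parameters and flows).** There are an integer $P$, a choice of marked edge, and real numbers $1\le d_k\le n_k$ with the following properties. The set $G(T,n)$ lies in the image of a polynomial map of degree at most $|E|$ in at most $|E|P$ variables, and

$$\prod_kd_k=P,\qquad\prod_{k:\,v\in\pi(k)}d_k\le n_v\quad\text{for every internal }v. \tag{7}$$

**Proof.** Suppose that an internal vertex $v$ has a neighbour $u$ with $n_v>\prod_{u'}n_{u'}$. Here $u'$ runs over the other neighbours of $v$, and an empty product is $1$. Summing the factors of (6) that involve $j_v$ over $j_v$ gives an array $H(j_u,(j_{u'}))$. Trivially,

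$$H\big(j_u,(j_{u'})\big)=\sum_{\mathbf j'\in\prod_{u'}[n_{u'}]}H(j_u,\mathbf j')\prod_{u'}\mathbf 1[j'_{u'}=j_{u'}].$$

We may therefore use $\mathbf j'$ as the index at $v$. This lowers $n_v$ to $\prod_{u'}n_{u'}$ without losing any function.

After finitely many such steps we reach integers $n'_v\le n_v$, unchanged at the leaves, with $G(T,n)\subset G(T,n')$ and

$$n'_v\le\prod_{u'\sim v,\ u'\ne u}n'_{u'}\qquad\text{for every internal }v\text{ and every neighbour }u\text{ of }v. \tag{8}$$

Mark an edge $\{u,v\}$ that maximizes $P=n'_un'_v$. The matrices defining $G(T,n')$ have at most $|E|P$ entries in total, which proves the first claim.

Give the two endpoints the loads $n'_u$ and $n'_v$, and proceed away from the marked edge. By (8), a load in $[1,n'_w]$ at an internal vertex $w$ can be written as a product of loads in $[1,n'_{u'}]$ at its neighbours $u'$ farther from the edge. Let $d_k$ be the load that arrives at the leaf $k$. The load at $w$ then equals $\prod_{k:\,w\in\pi(k)}d_k$, which gives (7). ∎

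**Proof (Theorem 6, part (i)).** We may assume $B\ge1$ and $\eta<1$. Put

$$h=\lceil2/\eta\rceil,\qquad\xi=2^{-h-1}\eta,\qquad R=\lceil1/\xi\rceil .$$

Write $U\lesssim V$ for $U\le C B^C\log^C(3/\epsilon)\,V$, where $C$ depends only on $\sigma$, $L$ and $\eta$. Fix a sample of $m$ points. All functions below are restricted to it. We construct a cover with

$$\text{radius}\lesssim\epsilon,\qquad\text{log-cardinality}\lesssim\epsilon^{-4\eta}K_L(d,\epsilon)\log2m. \tag{9}$$

This suffices. Applying (9) at scale $\epsilon^{1+\eta}/(C'B^{C'})$ with $C'$ large, and using (3), gives (i) with $11\eta$ in place of $\eta$.

We use induction on $L$. For the affine class $F_0$, Propositions 2 and 3 give (i) with $K_0:=\min\{d,\epsilon^{-2}\}$. The tree with one edge shows that $K_0\le K_1$. Now let $L\ge1$, and assume (i) for all smaller depths and all $\eta$.

Put $z_l(x)=h_l(x)-h_l(0)$ and $\sigma_\beta(t)=\sigma(\beta+t)-\sigma(\beta)$. If $w_{l,j}$ is the $j$-th row of $W_l$, then for suitable $\beta_{l,j}\in\mathbb R$,

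$$z_{l,j}=\sigma_{\beta_{l,j}}\big(\langle w_{l,j},z_{l-1}\rangle\big),\qquad\|z_l\|\le(M_1B)^l,\qquad f=f(0)+\langle a,z_L\rangle .$$

Rounding $f(0)$ costs $\lesssim1$ in log-cardinality, so it remains to cover $\langle a,z_L\rangle$.

*Step 1: heavy units.* Call a unit heavy if $\|w_{l,j}\|>\epsilon^\xi$, and light otherwise. There are at most $D=\lceil LB^2\epsilon^{-2\xi}\rceil$ heavy units. List their outputs $z_{l,j}(x)$, padded with zeros, in a vector $\zeta(x)\in\mathbb R^D$.

Each coordinate of $\zeta$ has the form $\sigma_\beta\circ g$, where $g\in F_0\cup\dots\cup F_{L-1}$ takes values in a fixed interval of length $\lesssim1$ about $0$. By the induction hypothesis and (3), the functions $g$ have an $\epsilon^{1+\xi}$-cover of log-cardinality $\lesssim\epsilon^{-3\eta}K_L(d,\epsilon)\log2m$. We clip its centres to the interval. By (1) and Proposition 4, after rescaling, the functions $\sigma_\beta$ on that interval have an $\epsilon^{1+\xi}$-cover of log-cardinality $\lesssim\epsilon^{-\eta}$.

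Treating the $D\lesssim\epsilon^{-\eta}$ coordinates separately gives a set $Z$, independent of the network, with

$$\log|Z|\lesssim\epsilon^{-4\eta}K_L(d,\epsilon)\log2m. \tag{10}$$

For each network, some $\tilde\zeta\in Z$ satisfies $\|\zeta(x)-\tilde\zeta(x)\|\lesssim\sqrt D\,\epsilon^{1+\xi}\lesssim\epsilon$ at every sample point. After discarding unused elements of $Z$, we also have $\|\tilde\zeta(x)\|\lesssim1$.

*Step 2: light units.* Let $Q_{l,r}$ be the matrix whose $j$-th row is $\sigma^{(r)}(\beta_{l,j})\,w_{l,j}^{\otimes r}/r!$ for light $j$, and zero for heavy $j$. Then $\|Q_{l,r}\|\le M_rB^r$. Let $E_l$ be the linear map, of norm at most $1$, that returns the coordinates of $\zeta$ belonging to layer $l$ to their positions in that layer.

For a light unit, the remainder after the Taylor polynomial of degree $R$ is $\lesssim\|w_{l,j}\|^{R+1}\le\epsilon\|w_{l,j}\|$. Hence

$$\Big\|z_l-E_l\zeta-\sum_{r=1}^RQ_{l,r}z_{l-1}^{\otimes r}\Big\|\lesssim\epsilon .$$

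Define $\tilde z_0=x$ and $\tilde z_l=E_l\tilde\zeta+\sum_{r=1}^RQ_{l,r}\tilde z_{l-1}^{\otimes r}$. The inequality $\|z^{\otimes r}-\tilde z^{\otimes r}\|\le r\max(\|z\|,\|\tilde z\|)^{r-1}\|z-\tilde z\|$ gives, layer by layer, $\|z_l-\tilde z_l\|\lesssim\epsilon$.

Expanding the recursion writes $\langle a,\tilde z_L\rangle$ as a sum of $\lesssim1$ terms, indexed by ordered rooted trees $T$. The root has level $L$. A vertex of level $l\ge1$ has between $0$ and $R$ children, all of level $l-1$. There are two kinds of leaves:

- A leaf $k$ of level $0$ is an *input leaf*. Set $\phi_k(x)=x$, $n_k=d$ and $A_k=\mathrm{id}$.
- A leaf $k$ of level $l\ge1$ is an *auxiliary leaf*. Set $\phi_k=\tilde\zeta$, $n_k=D$ and $A_k=E_l$.

For an internal vertex $v$ of level $l$ with children $u_1,\dots,u_r$, set

$$A_v=Q_{l,r}(A_{u_1}\otimes\dots\otimes A_{u_r}). \tag{11}$$

The term belonging to $T$ is $\langle A_{\rm root}^{\top}a,\Phi_T(x)\rangle$, where $\Phi_T=\bigotimes_k\phi_k$. The feature map $\Phi_T$ has norm $\lesssim1$ and depends only on $T$ and $\tilde\zeta$.

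If $T$ has no edge, its term is linear in $\tilde\zeta$, and Proposition 3 covers it at cost $\lesssim D\log2m$. From now on, $T$ has an edge.

*Step 3: splitting by the number of units.* For a random matrix $A$, put

$$\|A\|_{\rm rms}^2=\|\mathbb E\,AA^\top\|=\sup_{\|y\|\le1}\mathbb E\|A^\top y\|^2 .$$

This is a norm. For independent $A$ and $A'$,

$$\|A\otimes A'\|_{\rm rms}=\|A\|_{\rm rms}\|A'\|_{\rm rms},\qquad\|AA'\|_{\rm rms}\le\|A\|_{\rm rms}\|A'\|_{\rm rms}. \tag{12}$$

The first relation holds because the expectation factorizes. The second follows by taking the expectation over $A'$ first.

Let $Q=Q_{l,r}$ have rows $q_j$, and put $p_j=\|w_{l,j}\|^2/B^2$. Then $\sum_jp_j\le1$ and $\|q_j\|^2\lesssim p_j^r$. For $n=2^i$, make $n$ independent draws, each returning $j$ with probability $p_j$ and nothing with the remaining probability. Let $N_j$ be the number of times $j$ is drawn.

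Form $\hat Q_i$ from $Q$ by multiplying each row with $0<p_j\le1/n$ by $N_j/(np_j)$, and leaving the other rows unchanged. Then $\mathbb E\hat Q_i=Q$, the matrix $\hat Q_i$ has at most $2n$ nonzero rows, and

$$\mathbb E\|(\hat Q_i-Q)^\top y\|^2\le\frac1n\sum_{0<p_j\le1/n}\frac{y_j^2\|q_j\|^2}{p_j}\lesssim n^{-r}\|y\|^2 .$$

With $J=\lceil2\log_2(1/\epsilon)\rceil$, write $Q=\sum_{i=0}^{J+1}\Delta_i$, where

$$\Delta_0=\hat Q_0,\qquad\Delta_i=\hat Q_i-\hat Q_{i-1}\ \ (1\le i\le J),\qquad\Delta_{J+1}=Q-\hat Q_J .$$

Then $\|\Delta_i\|_{\rm rms}\lesssim2^{-ir/2}$. For $i\le J$, the matrix $\Delta_i$ has at most $2^{i+2}$ nonzero rows, and its $j$-th row is a multiple of $w_{l,j}^{\otimes r}$.

Insert an independent copy of this decomposition at each internal vertex in (11). The term of $T$ splits into $\lesssim1$ *pieces* $\langle w_{\mathbf i},\Phi_T(x)\rangle$, one for each choice $\mathbf i=(i_v)$ of summands. By (12),

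$$\mathbb E\|w_{\mathbf i}\|^2\lesssim\rho_{\mathbf i}^2,\qquad\rho_{\mathbf i}:=\prod_{v\text{ internal}}2^{-i_vr_v/2}.$$

Thus $\mathbb E\sum_{\mathbf i}\|w_{\mathbf i}\|^2/\rho_{\mathbf i}^2\lesssim1$, and we can fix a realization with $\|w_{\mathbf i}\|\lesssim\rho_{\mathbf i}$ for all $\mathbf i$. Pieces with some $i_v=J+1$ have size $\lesssim\epsilon$ and are discarded.

Every other piece lies in $G(T,n)$, with $n_v=2^{i_v+2}$ at the internal vertices. To see this, let $j_v$ enumerate the nonzero rows of $\Delta_{i_v}$. Each such row computes a scalar multiple of a product of linear forms, one in the output of each child. Take the coefficients of these forms as the edge matrices in (6). The scalar, and at the root also the output weight, can be absorbed into the edge to the first child.

*Step 4: covering a piece.* Fix $\tilde\zeta$, $T$ and $\mathbf i$, and apply Lemma 11 to $G(T,n)$. As the network varies, the corresponding piece stays in $G(T,n)$. It also stays in the image of a ball of radius $\lesssim\rho_{\mathbf i}$ under the fixed feature map $\Phi_T$, and so has size $\lesssim1$. By Propositions 2 and 3, these pieces have an $\epsilon$-cover of log-cardinality $\lesssim N\log2m$, where

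$$N=\min\{P,\ \rho_{\mathbf i}^2\epsilon^{-2}\}.$$

We claim that $N\lesssim\epsilon^{-2\eta}K_L(d,\epsilon)$. We may assume $N>1$. Decrease the numbers $d_k\ge1$ of Lemma 11 until their product is $N$. By (7) and $\sum_vr_v=|E|$,

$$\prod_kd_k^{c_k}=N\prod_{v\text{ internal}}\Big(\prod_{k:\,v\in\pi(k)}d_k\Big)^{r_v}\le N\,4^{|E|}\rho_{\mathbf i}^{-2}\le4^{|E|}\epsilon^{-2}. \tag{13}$$

Extend each auxiliary leaf by a chain down to level $0$, and attach the number $1$ to the new leaf. This gives a marked $L$-tree in which the input leaves have their original costs. By (13) and (3),

$$\prod_{k\text{ input}}d_k\le4^{|E|}K_L(d,\epsilon).$$

In $T$ itself, Lemma 10 shows that at most $2^h$ auxiliary leaves have cost at most $h$. The others are controlled by (13). Therefore

$$\prod_{k\text{ auxiliary}}d_k\le D^{2^h}\big(4^{|E|}\epsilon^{-2}\big)^{1/h}\lesssim\epsilon^{-2\eta},$$

which proves the claim.

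Finally, for each $\tilde\zeta\in Z$, form all sums consisting of one centre from each of these $\lesssim1$ covers. Together with (10), this gives (9). ∎

**Proof (Theorem 6, part (ii)).**

*Step 1: a network for one tree.* Fix a marked $L$-tree with $p$ leaves, and positive integers $d_k$ with $\sum_kd_k\le d$. We show that $F_L$ realizes all assignments $\pm\gamma$ on $N=\prod_kd_k$ points, for some

$$\gamma\ge c\prod_kd_k^{-c_k/2}. \tag{14}$$

In this step, constants depend only on the tree, $\sigma$ and $B$.

For a set $I$ of leaves, write $[I]=\prod_{k\in I}[d_k]$, which has one element if $I$ is empty. Choose distinct unit coordinate vectors $e_{k,j}$, $j\in[d_k]$. The points are $x_{\mathbf i}=p^{-1/2}\sum_ke_{k,i_k}$, and $y(\mathbf i)$ denotes the desired sign at $x_{\mathbf i}$.

Let $S_v$ be the set of leaves at or below $v$. Call $v_1,\dots,v_s$ the *spine*. Put $I_v=S_v$ for $v$ off the spine, and let $I_{v_t}$ be the complement of $S_{v_{t-1}}$ for $t\ge1$. For internal $v$, this means exactly that $I_v=\{k:v\in\pi(k)\}$. Put $n_v=|[I_v]|$.

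Working from the leaves upwards, we construct numbers $\gamma_v>0$ and features $\psi_{v,\mathbf j}$, $\mathbf j\in[I_v]$, such that

$$
\begin{aligned}
\psi_{v,\mathbf j}(x_{\mathbf i})&=\gamma_v\,\mathbf 1[\mathbf i=\mathbf j\text{ on }S_v]&&(v\text{ off the spine}),\\
\psi_{v_t,\mathbf j}(x_{\mathbf i})&=\gamma_{v_t}\,\mathbf 1[\mathbf i=\mathbf j\text{ on }S_{v_t}\setminus S_{v_{t-1}}]\;y(\mathbf i|_{S_{v_{t-1}}},\mathbf j)&&(1\le t\le s).
\end{aligned}\tag{15}
$$

At a leaf, take $\psi_{k,j}(x)=\langle e_{k,j},x\rangle$ and $\gamma_k=p^{-1/2}$.

Let $\mu_0=|[S_{v_0}]|$ and $\mu_t=|[S_{v_t}\setminus S_{v_{t-1}}]|$, so that $\prod_{t=0}^s\mu_t=N$. Once the features of $v_t$ are available, define, for each index $\mathbf j$ on the complement of $S_{v_t}$,

$$\chi_{0,\mathbf j}=\mu_0^{-1/2}\!\!\sum_{\mathbf j'\in[S_{v_0}]}\!\!y(\mathbf j',\mathbf j)\,\psi_{v_0,\mathbf j'},\qquad\chi_{t,\mathbf j}=\mu_t^{-1/2}\!\!\sum_{\mathbf j'\in[S_{v_t}\setminus S_{v_{t-1}}]}\!\!\psi_{v_t,(\mathbf j',\mathbf j)}\quad(t\ge1).$$

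By (15), in both cases

$$\chi_{t,\mathbf j}(x_{\mathbf i})=\gamma_{v_t}\mu_t^{-1/2}\,y(\mathbf i|_{S_{v_t}},\mathbf j). \tag{16}$$

For an internal vertex $v$, let $\psi_{v,\mathbf j}$ be the gate $\Gamma_{r_v}$ with one argument for each child $u$. With $\tau>0$ a small constant, this argument is

- $\tau n_v^{-1/2}\chi_{t-1,\mathbf j}$, if $v=v_t$ and $u=v_{t-1}$ for some $t\ge1$;
- $\tau n_v^{-1/2}\psi_{u,\mathbf j|_{S_u}}$ otherwise.

At the points $x_{\mathbf i}$, each argument is either zero or has an absolute value independent of $\mathbf i$, $\mathbf j$ and $y$. Since the gate is odd in each argument, (15) holds at $v$. The output of the network is $f=\tau\chi_s$. It satisfies $f(0)=0$, and by (16), $f(x_{\mathbf i})=\gamma\,y(\mathbf i)$ with $\gamma=\tau\gamma_{v_s}\mu_s^{-1/2}$.

Place the gates of a vertex of height $l$ in layer $l$, using disjoint units. Each $\psi$ and each $\chi$ is a linear combination of units in one layer, with a coefficient vector of bounded Euclidean norm. So each of the $2^{r_v}n_v$ units of $v$ has incoming weights of norm $O(\tau n_v^{-1/2})$. All Frobenius norms, and $\|a\|$, are therefore $O(\tau)$. Hence $f\in F_L$ for small $\tau$.

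For small $\tau$, the upper bound in (5) also shows inductively that $\gamma_v\le1$ and that all arguments are in the range where (5) applies. Multiplying the lower bounds in (5) over the tree gives

$$\gamma\ge c\prod_{t=0}^s\mu_t^{-1/2}\prod_{v\text{ internal}}n_v^{-r_v/2}=c\prod_kd_k^{-c_k/2}.$$

This is (14). Scaling the output weights realizes every smaller $\gamma$ as well.

*Step 2: uniformity.* Choose a marked tree and $(d_k)$ feasible in (2), with product at least $K_L(d,\epsilon)/2$. Let $h=\lceil2/\eta\rceil$. Reset $d_k=1$ at all leaves of cost greater than $h$. This divides the product by at most $\epsilon^{-2/h}\le\epsilon^{-\eta}$.

Keep only the leaves of cost at most $h$, one leaf at or below $v_0$, and the ancestors of these leaves. Costs do not increase. By Lemma 10, the resulting marked $L$-tree has $p\le2^h+1$ leaves. There are finitely many such trees, so a single $c\in(0,1]$ serves in (14) for all of them.

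If $d<p$ or $\prod_kd_k<c^{-2}$, then $\epsilon^\eta K_L(d,\epsilon)$ is bounded by a constant, and (ii) is vacuous for large $C$. Otherwise decrease the $d_k$ so that their product is multiplied by $c^2$, and then replace each $d_k$ by $\max\{1,\lfloor d_k/p\rfloor\}$. This loses only a constant factor in the product. Now $\sum_kd_k\le d$, and the right side of (14) is at least $\epsilon$. Step 1 completes the proof. ∎

**Proof (Proposition 7).**

(a) At most one leaf has cost below $3$. Indeed, the path of a leaf not at or below $v_0$ contains its lowest common ancestor with $v_0$. The paths of two leaves below $v_0$ both contain their own lowest common ancestor. Either ancestor has at least two children. Hence

$$\Big(\prod_kd_k\Big)^3\le d^2\prod_kd_k^{c_k}\le d^2\epsilon^{-2}.$$

For equality, use the $1$-tree with two leaves, whose costs are $1$ and $3$. Take $d_1=\min\{d,\epsilon^{-2}\}$ and $d_2=(\epsilon^{-2}/d_1)^{1/3}$, and apply (3).

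(b) A marked $1$-tree with $r$ leaves has costs $1,r+1,\dots,r+1$. Filling the cheapest leaf first gives the formula for $\kappa_1$. For $L=2$, take a root with two children, which have two leaves and one leaf respectively. Mark the edge to one of the two sibling leaves. The costs are $1,3,6$, so $\nu=(1,1,(t-2)/3)$ is feasible.

(c) For feasible $(d_k)$,

$$\Big(\prod_kd_k\Big)^h\le\epsilon^{-2}\,d^{\sum_k(h-c_k)_+}.$$

Group the leaves according to the first of $v_0,\dots,v_s$ that lies at or above them. Suppose this vertex has height $l\in\{0,\dots,L\}$. For a leaf $k$ in its group, let $r_1,\dots,r_l$ be the numbers of children along the descent from that vertex to $k$. Then $c_k\ge r_1+\dots+r_l$. The inequality of arithmetic and geometric means gives

$$(h-c_k)_+\le\Big(\frac h{l+1}\Big)^{l+1}\frac1{r_1\cdots r_l}.$$

The last factor sums to at most $1$ over the group, being the probability that a uniform descent ends at $k$. Different groups have different heights, so $\sum_k(h-c_k)_+\le hA_L(h)$. The bound $A_L(h)\le e^h/h$ follows from $l^l\ge l!$.

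(d) Put $\rho=(2t/L)^{1/(L+1)}$. Part (c) with $h=(L+1)\rho$ gives

$$\kappa_L(t)\le A_L(h)+2t/h=\rho^L+O(\rho^{L-1}).$$

Conversely, take the complete $r$-ary $L$-tree with $r=\lfloor\rho\rfloor-1$, marked at an edge of the root. Its $r^L$ leaves have costs at most $1+Lr$, and $r^L(1+Lr)\le L\rho^{L+1}=2t$. Hence $\kappa_L(t)\ge r^L$. ∎

**Proof (Corollary 9).** Both directions use standard reductions.

*Upper bound.* Given $m+1$ inputs, take a minimal $\epsilon_m$-cover of $F_L$ on them, clipped to $[-Y_0,Y_0]$. Predict the labels in order by exponentially weighted averaging over the centres. The cumulative square loss exceeds that of any centre by at most $8Y_0^2\log\mathcal N(\epsilon_m,F_L,m+1)$ [Cesa-Bianchi and Lugosi, 2006, Sec. 3.3]. Each prediction $\hat y_s$ depends only on the inputs and the earlier labels, so

$$\sum_{s=1}^{m+1}\mathbb E\big(\hat y_s-f(X_s)\big)^2\le(m+1)\epsilon_m^2+8Y_0^2\log\mathcal N(\epsilon_m,F_L,m+1).$$

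To predict at a new point, insert it at a uniformly random position among the training inputs and use the prediction made there. The risk is the left side divided by $m+1$. Theorem 6(i) and $\epsilon_m\ge m^{-1/2}$ give the upper bound.

*Lower bound.* Put $N=\max\{1,\lfloor C^{-1}\epsilon_m^\eta K_L(d,\epsilon_m)\rfloor\}$ and $\gamma=c\sqrt{N/m}$. For small $c$, we have $\gamma\le\min\{\epsilon_m,B\}$. By Theorem 6(ii), or by using constant functions if $N=1$, the class realizes all assignments $\pm\gamma$ on $N$ points.

Let $X$ be uniform on these points, and let $Y\in\{\pm Y_0\}$ have conditional mean $\pm\gamma$ accordingly. Changing one sign changes the law of the sample by a Kullback–Leibler divergence of order $m\gamma^2/(NY_0^2)$, which is at most $1$ for small $c$. Assouad's lemma [Tsybakov, 2009, Thm. 2.12] then shows that any estimator gets a constant fraction of the signs wrong in expectation, for some assignment. Hence

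$$\mathcal R_m\ge c'\gamma^2\ge c''\epsilon_m^{2+\eta}\ge c''m^{-\eta}\epsilon_m^2 .\qquad∎$$
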